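# Trend-Aware Caching with Self-Generated Contexts: A Threshold for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how fast a cache can learn video popularity from sliding-window request counts. Existing bounds let $d$ such counts range freely over a cube, although they are produced by the popularity law being learned. In our model, each video starts with an empty history and is requested at a rate that is an unknown Lipschitz function of its own $d$ counts. The cache sees all requests, is refreshed at no cost, and competes with an oracle that knows this function. Let $K$ be the total time for which videos are available, and let $\Lambda$ bound the branching ratio. For the worst window lengths, the minimax regret is $\Theta(K^{(d+3)/(d+5)})$ for every $0<\Lambda<1$, and is $K^{(d+1)/(d+2)}$ up to logarithmic factors for every $\Lambda>1$. The effective dimension thus jumps from $(d+1)/2$ to $d$. A continuous-time version of Trend-Caching attains both rates without knowing $\Lambda$. The case $\Lambda=1$ remains open.**

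## I. Introduction

A video cache must decide what to store before it sees the demand. Trend-Caching, proposed by Li, Xu, van der Schaar and Li [1], describes each video by a context vector and learns one map from contexts to popularity for the whole catalog. In their experiments, the context consists of the video's request counts in four nested time windows. Their bound on the total forecast error over $K$ requests is $\tilde O(K^{d/(d+1/2)})$, which deteriorates quickly with the number $d$ of windows.

That analysis allows contexts to be arbitrary points of $[0,1]^d$. The authors of [1] expect real contexts to be far from uniform, and there is a structural reason to agree: a window count is a sum of past values of the quantity being forecast. The popularity law therefore decides where it has to be learned. This raises a question that we have not seen posed. *Can a popularity law generate enough different contexts to cause its own curse of dimensionality?*

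We answer it for requests whose rate is a Lipschitz function of the context, with full observation and free cache updates. The answer depends on the branching bound $\Lambda$, which limits the expected number of requests that one request directly causes or prevents. Our contributions are as follows.

- For $0<\Lambda<1$, the minimax regret under the worst window lengths corresponds to dimension $(d+1)/2$. With four windows and no other features, its exponent is $7/9$, against $5/6$ in dimension four.
- In the same regime, we determine the minimax regret for each individual set of windows, up to constants. The lower bound requires successive lengths to differ by a factor of at least two, the longest to exceed a constant, and $K$ to exceed an explicit burn-in.
- For every $\Lambda>1$, the full dimension returns, up to logarithmic factors. A nondecreasing function of the shortest window alone suffices to scatter all $d$ counts.
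- One version of Trend-Caching attains all these rates without tuning. We also bound the size of its learning database.

Section II discusses earlier work. Sections III and IV give the model and the algorithm. Section V presents the analysis, and Section VI concludes. The propositions are proved in the appendices.

## II. Related Work

The closest work is [1], from which we take the window contexts and the adaptive partition with inherited counters. Müller et al. [2] prove sublinear regret for proactive caching with contexts supplied by users. In general online learning with $d$-dimensional contexts, the exponent $(d+1)/(d+2)$ appears in [3], and it is optimal for Lipschitz rewards with a fixed number of arms [4]. Chaining gives $(d-1)/d$ against Lipschitz *policies* [5]. That benchmark does not cover our oracle, which is discontinuous in the contexts.

Tree-based learners are known to adapt to contexts of low metric dimension [6]. There, low dimension is a hypothesis. Here it is derived from the request dynamics, and its fractional value comes from the interplay of sampling noise and integer counts. Our lower bounds use the usual random-sign perturbations [7], [8]. The new difficulty is that the contexts cannot be chosen: the perturbed law must generate them.

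Our request model is a nonlinear Hawkes process. The condition $\Lambda<1$ and the coupling in Lemma 1 follow Brémaud and Massoulié [9]. Deriving concentration from a martingale representation is also an established method [10]. Self-exciting processes have been fitted to video views [11] and used for edge caching [12]. Statistical work on them includes kernel estimation [13] and the learning of monotone scalar links [14]. We know of no minimax rate for an unknown function of several self-generated window counts.

Table I places our results. Its rows concern different models, so our theorems do not contradict the earlier lower bounds.

**TABLE I. Bounds with $d$ context coordinates.**

| | Contexts | Quantity | Exponent of $K$ | Matching lower bound |
|---|---|---|---|---|
| [1] | Arbitrary | Forecast error, noiseless labels | $d/(d+1/2)$ | No |
| [4] | Arbitrary | Bandit regret | $(d+1)/(d+2)$ | Up to logarithms |
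| This paper, $0<\Lambda<1$ | Self-generated | Cache regret | $(d+3)/(d+5)$ | Yes |
| This paper, $\Lambda>1$ | Self-generated | Cache regret | $(d+1)/(d+2)$ | Up to logarithms |

## III. System Model

Fix a cache capacity $s\ge1$ and window lengths $\mathbf W=(W_1,\dots,W_d)$ with $1\le W_1<\dots<W_d$. Time is continuous and is scaled so that the peak request rate of a video is one. Heavier traffic thus corresponds to longer windows.

A *schedule* is a finite list of videos, fixed in advance. Video $c$ has an interval of availability and a static profile $u_c\in[0,1]^{d_0}$, where $d_0\ge0$. The rates quoted so far are for $d_0=0$. The lengths of the intervals sum to at most $K\ge1$, so $K$ also bounds the expected number of requests.

A video has no requests before its release. Let $n_{c,i}(t)$ count its requests in $[t-W_i,t)$, and set $x_{c,i}(t)=\min\{1,n_{c,i}(t)/W_i\}$. Its *context* is $(u_c,x_c(t))$. While available, it is requested with conditional intensity
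$$\lambda_c(t)=g(u_c,x_c(t)),$$
where the *law* $g:[0,1]^{d_0+d}\to[0,1]$ is unknown. Concretely, each video has an independent unit Poisson process $\Pi$ on $\mathbb R\times[0,1]$. A point $(t,z)$ of $\Pi$ becomes a request when its *mark* $z$ is at most $\lambda_c(t)$.

**Assumption 1.** *(Branching bound $\Lambda$) There are $\alpha_i\ge0$ with $\sum_i\alpha_i\le\Lambda$ such that*
$$|g(u,x)-g(u',x')|\le\|u-u'\|_\infty+\sum_{i=1}^d\alpha_i|x_i-x_i'|.$$

One request changes $x_i$ by at most $1/W_i$ for a time $W_i$, which explains the interpretation of $\Lambda$. A Euclidean Lipschitz constant $\beta$ in $x$ gives $\Lambda=d\beta$. Unlike the assumption in [1], ours constrains the intensity and leaves the realized demand noisy.

A policy knows the schedule and the windows, and sees all past requests. At each time it holds a set $S(t)$ of at most $s$ available videos, which it may change freely. Its regret is
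$$R=\mathbb E\int\Big(\max_{|S|\le s}\sum_{c\in S}\lambda_c(t)-\sum_{c\in S(t)}\lambda_c(t)\Big)dt.$$
This is the expected number of hits lost to the best causal policy that knows $g$, the benchmark of [15]. It is not a comparison with Belady's clairvoyant policy.

Let $R^*(K,\mathbf W,\Lambda)$ be the infimum over policies of the worst regret over schedules and laws, and put
$$R^*(K,\Lambda)=\sup_{\mathbf W}R^*(K,\mathbf W,\Lambda).$$
Like the bound in [1], this quantity is uniform in the windows. The hardest windows grow with $K$, since fixed windows allow only finitely many values of $x$.

Constants $c,C>0$ may change from line to line. They depend only on $d,d_0,\Lambda,s$ unless stated otherwise, and the upper bounds do not depend on $s$.

## IV. Trend-Caching Algorithm

The algorithm partitions $[0,1]^{d_0+d}$ into dyadic hypercubes. A hypercube $P$ of level $l$ has side $2^{-l}$ and carries two counters, $\mathcal N(P)$ and $\mathcal M(P)$. Initially there is one hypercube, with both counters zero.

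- **Learn:** While the context of an available video lies in $P$, add the elapsed time to $\mathcal N(P)$ and the video's requests to $\mathcal M(P)$.
- **Estimate:** For a video $c$ with context in $P$, forecast $\hat\lambda_c=\min\{1,\mathcal M(P)/\mathcal N(P)\}$, with $0/0=0$.
- **Split:** When $\mathcal N(P)$ reaches $4^l$, replace $P$ by its dyadic children, each inheriting both counters.
- **Cache:** Hold the $s$ available videos with the largest forecasts, or all of them if there are fewer.

The splitting rule is that of [1] with $z_1=1$ and $z_2=2$. We make two further changes: the algorithm learns between requests as well as at them, and it refreshes the cache continuously.

Define the total forecast error by $\mathrm{Err}=\mathbb E\int\sum_c|\hat\lambda_c-\lambda_c|\,dt$, summing over available videos. Since the cached set maximizes the sum of forecasts,
$$R\le\mathrm{Err}.\tag{1}$$

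## V. Performance Analysis

### A. Upper Bound on the Forecast Error

For any dyadic hypercube $P$, let $\mu(P)$ be the expected total time that the contexts of available videos spend in $P$. We first bound the error in terms of the dispersion of $\mu$. The proof is in Appendix B.

**Proposition 1.** *Let $g$ satisfy Assumption 1. Let $U$ be continuous and nonincreasing on $(0,1]$, with $U(1)=1$ and $\varepsilon^{d_0+d}U(\varepsilon)$ nondecreasing. Suppose that for all $p>1$ and $l\ge0$,*
$$\sum_{P\text{ of level }l}\mu(P)^{1-1/p}\le C_pK^{1-1/p}U(2^{-l})^{1/p}.\tag{2}$$
*Then $\mathrm{Err}\le CK\varepsilon_*$, where $U(\varepsilon_*)=K\varepsilon_*^2$. If $U(\varepsilon)=\varepsilon^{-D}$ with $D\ge1$, the expected number of hypercubes created is at most $CK^{D/(D+2)}$. Here $C$ also depends on the constants $C_p$.*

By Hölder's inequality, (2) always holds with $U(\varepsilon)=\varepsilon^{-d_0-d}$. For $\Lambda<1$, a much smaller function works. Define
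$$v_i(\varepsilon)=\max\Big\{1,\min\Big\{\sqrt{W_i},\frac1{\varepsilon\sqrt{W_i}}\Big\}\Big\},\qquad V(\varepsilon)=\varepsilon^{-d_0}\min\Big\{W_d,\frac1\varepsilon\Big\}\prod_{i<d}v_i(\varepsilon).$$

**Proposition 2.** *Under Assumption 1 with $\Lambda<1$, inequality (2) holds with $U=V$, uniformly over laws, windows and schedules.*

The proof is in Appendix C. The reason is that the $i$-th count stays within about $\sqrt{W_i}$ of a deterministic curve of means. It then takes about $\sqrt{W_i}$ integer values, and after normalization these span about $1/(\varepsilon\sqrt{W_i})$ cells of width $\varepsilon$. The smaller of these two numbers never exceeds $\varepsilon^{-1/2}$. Each window therefore costs at most half a dimension, and motion along the curve costs one further half.

### B. Lower Bound on the Regret

Learning is hard when many contexts are visited and their popularities are nearly tied. Call the concentric closed cube of half the side length the *core* of a cube.

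**Definition 1.** A profile-independent law $g_0$ is *$(\varepsilon,n,q)$-spread* if there is a finite family $\mathcal B$ of disjoint open cubes of side $\varepsilon$ in $\mathbb R^d$ with two properties.

1. The law $g_0$ is constant on the part of their union inside $[0,1]^d$.
2. For every subfamily $\mathcal H$ with $|\mathcal H|\le n$, a video following $g_0$ spends expected time at least $qW_d$ in the cores of $\mathcal B\setminus\mathcal H$ before age $W_d$.

**Proposition 3.** *Let $g_0$ have values in $[a,1/2]$, where $a>0$, and branching bound $\Lambda_0<\Lambda$. Suppose it is $(\varepsilon,n,q)$-spread, with $\varepsilon^2W_d\le1$, $n\ge4s$ and $K\ge(s+1)W_d$. Then*
$$R^*(K,\mathbf W,\Lambda)\ge c\,q^{2s+2}K\min\Big\{\varepsilon,\sqrt{n\varepsilon^{-d_0}/K}\Big\},$$
*where $c$ also depends on $a$ and $\Lambda_0$.*

The next two propositions supply spread laws. All three are proved in Appendices D–F.

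**Proposition 4.** *If $W_{i+1}\ge2W_i$ for all $i<d$, then the constant law $1/2$ is $(\varepsilon,\,2^{-4d-2}\varepsilon^{d_0}V(\varepsilon),\,2^{-2d-2})$-spread for every $\varepsilon\in(0,1]$.*

**Proposition 5.** *Let $d\ge2$ and $\alpha>1$. For all sufficiently large $W$, there are windows with $W_1=W$ and $W_d\le CW\log W$, and a nondecreasing $\alpha$-Lipschitz function $G:[0,1]\to[\frac1{2d},\frac12]$, such that the law $G(x_1)$ is $(1/W_d,\,W^d,\,(\log W)^{-C})$-spread. Here $C$ depends only on $d$ and $\alpha$.*

The function $G$ is a staircase. A video rests on each step until a chance fluctuation starts its climb to the next. The longer windows record the $d-1$ resting times, while the last climb sweeps the shortest window through a whole interval.

### C. Minimax Regret

Let $\varepsilon_K\in(0,1]$ be the unique solution of $V(\varepsilon)=K\varepsilon^2$.

**Theorem 1.** *Let $0<\Lambda<1$ and $D=d_0+(d+1)/2$.*

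*(a) For all windows, schedules and laws satisfying Assumption 1, the algorithm of Section IV has*
$$R\le\mathrm{Err}\le CK\varepsilon_K\le CK^{(D+1)/(D+2)}.$$

*(b) There is a constant $w_0$ such that $R^*(K,\mathbf W,\Lambda)\ge cK\varepsilon_K$ whenever $W_{i+1}\ge2W_i$ for all $i<d$, $W_d\ge w_0$, and $K\ge W_dV(W_d^{-1/2})$.*

*(c) As $K\to\infty$, $R^*(K,\Lambda)=\Theta(K^{(D+1)/(D+2)})$.*

*Proof.* The function $V$ is a product of $d_0+d$ continuous factors. Each equals one at $\varepsilon=1$, is nonincreasing, and becomes nondecreasing when multiplied by $\varepsilon$. Propositions 1 and 2 and inequality (1) therefore apply. Since $v_i\le\varepsilon^{-1/2}$, we have $V(\varepsilon)\le\varepsilon^{-D}$, and hence $\varepsilon_K\le\delta:=K^{-1/(D+2)}$. This proves (a).

In (b), the condition on $K$ says that $\varepsilon_K^2W_d\le1$. Hence $\varepsilon_K^{d_0}V(\varepsilon_K)\ge\sqrt{w_0}$ and $K=V(\varepsilon_K)/\varepsilon_K^2\ge\sqrt{w_0}\,W_d$. For large $w_0$, Propositions 3 and 4 apply with $\varepsilon=\varepsilon_K$ and give the bound.

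For (c), take $W_i=2^i/\delta$. Then
$$K\varepsilon_K^2=V(\varepsilon_K)\ge V(\delta)\ge c\delta^{-D}=cK\delta^2.$$
Also $\varepsilon_K^2W_d\le2^d\delta$, so (b) applies for large $K$ and matches (a). ∎

Part (a) also shows that sufficiently long windows do not affect the exponent. If $W_1\ge K^{2/(d_0+3)}$, the regret is $O(K^{(d_0+2)/(d_0+3)})$ for every fixed $d$.

**Theorem 2.** *Let $\Lambda>1$ and $D=d_0+d$. For all sufficiently large $K$,*
$$\frac{K^{(D+1)/(D+2)}}{(\log K)^C}\le R^*(K,\Lambda)\le CK^{(D+1)/(D+2)}.$$
*The algorithm of Section IV attains the upper bound.*

*Proof.* The upper bound follows from (1) and Proposition 1 with $U(\varepsilon)=\varepsilon^{-D}$. For $d=1$, the lower bound follows from Theorem 1(c), because $R^*$ is nondecreasing in $\Lambda$.

For $d\ge2$, use Proposition 5 with $\alpha=(1+\Lambda)/2$ and $W=K^{1/(D+2)}$. The conditions of Proposition 3 hold for large $K$, with $\varepsilon=1/W_d$ and $n=W^d$. Moreover $\sqrt{n\varepsilon^{-d_0}/K}\ge1/W\ge\varepsilon$. The regret is therefore at least $K/(W(\log W)^C)$. ∎

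### D. Complexity of the Learning Database

By Propositions 1 and 2, the algorithm creates $O(K^{D/(D+2)})$ hypercubes in expectation, with $D$ as in the relevant theorem. For four windows and $d_0=0$, the bound falls from $O(K^{2/3})$ in general to $O(K^{5/9})$ when $\Lambda<1$. This proves a saving of the kind anticipated in [1, Sec. VI-C], though not the logarithmic size suggested there.

## VI. Conclusion

We determined how much of the curse of dimensionality survives when a Lipschitz popularity law generates its own contexts and the cache is refreshed freely. Under the worst window lengths, $d$ counts act like $(d+1)/2$ features for $0<\Lambda<1$ and like $d$ features for $\Lambda>1$. At $\Lambda=1$, our results only place the regret between the two rates. We have not treated replacement costs or tested the model on traces.

## Appendix A: Some Lemmas

We use three standard facts.

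**(F1)** [16] If a martingale $Z$ starts at zero, has jumps of absolute size at most $J$, and has predictable quadratic variation at most $v$, then
$$\mathbb P(\sup_t|Z_t|\ge y)\le2e^{-y^2/(2v+2Jy)}.$$

**(F2)** [17, Theorem 3.1] For a square-integrable function $F$ of a unit Poisson process $\Pi$ on $\mathbb R_+\times[0,1]$,
$$F-\mathbb EF=\int\mathbb E\big[F(\Pi+\delta_{(\tau,z)})-F(\Pi)\,\big|\,\Pi\text{ before }\tau\big]\,\big(\Pi(d\tau,dz)-d\tau\,dz\big).$$

**(F3)** Let $\mathbb P,\mathbb P'$ be laws of point processes on a finite horizon, with bounded intensities $\lambda,\lambda'$ that are bounded away from zero. Suppose that $\int(\lambda'-\lambda)^2/\lambda\le A$ on every path, where the integral includes any marks or video indices. Then $\mathrm{KL}(\mathbb P'\|\mathbb P)\le A$, and $\mathbb P'(E)^2\le e^A\mathbb P(E)$ for every event $E$.

To check (F3), note that $(d\mathbb P'/d\mathbb P)^2$ is the likelihood ratio for the intensity $\lambda'^2/\lambda$, multiplied by $\exp\int(\lambda'-\lambda)^2/\lambda$. Its $\mathbb P$-mean is therefore at most $e^A$. The two claims follow from the Jensen and Cauchy–Schwarz inequalities.

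Consider a video with profile $u$ that is released at time zero and never withdrawn. Put $y_i(t)=n_i(t)/W_i$ and $\bar y_i^u(t)=\mathbb Ey_i(t)$.

**Lemma 1.** *Let $\Lambda<1$ and $\Gamma=1/(1-\Lambda)$. For all $i$, $t$, $u$ and $u'$:*

*(i) $|\bar y_i^u(t)-\bar y_i^{u'}(t)|\le\Gamma\|u-u'\|_\infty$;*

*(ii) $\bar y_i^u$ has total variation at most $\Gamma$;*

*(iii) $\mathbb P\big(|y_i(t)-\bar y_i^u(t)|>jW_i^{-1/2}\big)\le2e^{-cj}$ for $j\ge1$.*

*Proof.* Let $\kappa$ be the measure with density $\sum_i\alpha_i\mathbf 1_{(0,W_i]}/W_i$. Then $\Psi=\sum_{k\ge0}\kappa^{*k}$ has mass at most $\Gamma$.

Drive two videos, with profiles $u$ and $u'$, by the same $\Pi$ after a time $\tau$. A *discrepancy* is a time at which exactly one of them is requested. Let $\nu$ be the mean measure of the discrepancies, and let $\nu_0$ be its restriction to $(-\infty,\tau]$, assumed finite. After $\tau$, discrepancies have intensity $|\lambda-\lambda'|$. Assumption 1 therefore gives
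$$\nu\le\nu_0+\|u-u'\|_\infty\mathrm{Leb}+\kappa*\nu.$$
Iterate this inequality. Since $\nu\le\nu_0+\mathrm{Leb}$, the remainder $\kappa^{*k}*\nu$ tends to zero on bounded intervals. Hence
$$\nu\le\Psi*(\nu_0+\|u-u'\|_\infty\mathrm{Leb}).\tag{3}$$
Taking $\nu_0=0$ proves (i).

For (ii), take equal profiles, with releases at $-W_i$ and $\tau=0$. Then $\nu_0$ has mass at most $W_i$. Let $\bar\lambda$ be the mean intensity, extended by zero to negative ages. By (3),
$$\int|\bar\lambda(t+W_i)-\bar\lambda(t)|\,dt\le\Gamma W_i.$$
The derivative of $\bar y_i^u$ is $(\bar\lambda(t)-\bar\lambda(t-W_i))/W_i$ almost everywhere, so (ii) follows.

For (iii), apply (F2) to $F=n_i(t)$. Adding a point at time $\tau$ creates at most one discrepancy up to that time. Conditionally on the past, (3) bounds the absolute value of the integrand by
$$f(\tau)=\Psi([t-\tau-W_i,\,t-\tau)).$$
Here $f\le\Gamma$ and $\int f\le\Gamma W_i$. Now apply (F1) with $J=\Gamma$ and $v=\Gamma^2W_i$, using $W_i\ge1$. ∎

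## Appendix B: Proof of Proposition 1

Fix a dyadic hypercube $P$ of level $l\ge1$, and let $P_0\supset\dots\supset P_l=P$ be its chain of ancestors. Call a hypercube *active* while it belongs to the partition. Let $Z$ be the compensated count of all requests recorded by $P_0,\dots,P_l$ while they are active. This is a martingale with unit jumps and predictable quadratic variation at most $4^l$. By (F1), $\|\sup|Z|\|_p\le C_p2^l$.

While $P$ is active, $\mathcal N(P)\ge4^{l-1}$. The ancestor $P_j$ contributed time at most $4^j$, and $g$ varies by at most $(1+\Lambda)2^{-j}$ on it. The error of any forecast made from $P$ is therefore at most
$$4^{1-l}\Big(\sup|Z|+(1+\Lambda)\sum_{j\le l}2^j\Big)=:2^{-l}\xi_P,\qquad\|\xi_P\|_p\le C_p.$$
For $l=0$, take $\xi_P=1$.

Let $T_P$ be the time recorded by $P$ itself. Then $T_P\le4^l$ and $\mathbb ET_P\le\mu(P)$. Hölder's inequality gives
$$\mathbb E[\xi_PT_P]\le C_p4^{l/p}\mu(P)^{1-1/p}.$$
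Write $\varepsilon=2^{-l}$. By (2), level $l$ contributes to $\mathrm{Err}$ at most
$$C_pK\varepsilon\Big(\frac{U(\varepsilon)}{K\varepsilon^2}\Big)^{1/p}.\tag{4}$$

For $\varepsilon\ge\varepsilon_*$, the ratio in parentheses is at most $(\varepsilon_*/\varepsilon)^2$. With $p=3/2$, (4) is at most $CK\varepsilon_*(\varepsilon_*/\varepsilon)^{1/3}$.

For $\varepsilon<\varepsilon_*$, the ratio is at most $(\varepsilon_*/\varepsilon)^{d_0+d+2}$. With $p=d_0+d+3$, (4) is at most $CK\varepsilon_*(\varepsilon/\varepsilon_*)^{1/p}$. Both series are geometric, which proves the error bound.

A hypercube splits only if $T_P\ge4^l/2$. This has probability at most $\min\{1,2\varepsilon^2\mu(P)\}$. When $U(\varepsilon)=\varepsilon^{-D}$, the expected number of splits at level $l$ is thus at most
$$\min\big\{2K\varepsilon^2,\ C(K\varepsilon^2)^{1/5}\varepsilon^{-4D/5}\big\},$$
where the second bound uses (2) with $p=5/4$. Sum the first bound over $\varepsilon<\varepsilon_*$ and the second over $\varepsilon\ge\varepsilon_*$. Since $D\ge1$, the total is $O(K\varepsilon_*^2)=O(K^{D/(D+2)})$. ∎

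## Appendix C: Proof of Proposition 2

Fix $\varepsilon=2^{-l}$ and put $r=\max\{\varepsilon,W_d^{-1/2}\}$. Choose one profile $u$ in each of the $\varepsilon^{-d_0}$ dyadic profile cells. By Lemma 1(ii), the curve $\bar y^u$ lies within sup-distance $r$ of a set of at most $C/r$ points.

Now take any video with profile in that cell, any age, and any integer $j\ge1$. By Lemma 1(i) and (iii), with probability at least $1-2de^{-cj}$, its vector $y$ lies in a box around one of these points with half-widths
$$Cj(W_i^{-1/2}+\varepsilon),\qquad i=1,\dots,d.$$
The coordinate $y_i$ is a multiple of $1/W_i$. Within such a box, the number of level-$l$ intervals that can contain $x_i=\min\{1,y_i\}$ is therefore at most
$$Cj(W_i^{-1/2}+\varepsilon)\min\{W_i,1/\varepsilon\}\le Cjv_i(\varepsilon).$$
The inequality is checked separately for $W_i\le\varepsilon^{-1}$, for $\varepsilon^{-1}<W_i\le\varepsilon^{-2}$, and for $W_i>\varepsilon^{-2}$. The same three cases give $v_d(\varepsilon)/r=\min\{W_d,1/\varepsilon\}$.

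We obtain nested deterministic families $\mathcal F_j$ of level-$l$ hypercubes with $|\mathcal F_j|\le Cj^dV(\varepsilon)$. The $\mu$-mass outside $\mathcal F_j$ is at most $CKe^{-cj}$. Set $\mathcal F_0=\emptyset$ and apply Hölder's inequality on each $\mathcal F_j\setminus\mathcal F_{j-1}$:
$$\sum_P\mu(P)^{1-1/p}\le\sum_{j\ge1}\big(CKe^{-c(j-1)}\big)^{1-1/p}\big(Cj^dV(\varepsilon)\big)^{1/p}\le C_pK^{1-1/p}V(\varepsilon)^{1/p}.\qquad∎$$

## Appendix D: Proof of Proposition 3

We draw the law and the schedule at random and bound the average regret of an arbitrary policy.

*The law.* Use the profile grid $(\varepsilon\mathbb Z\cap[0,1])^{d_0}$, which has $m\ge\varepsilon^{-d_0}$ points. A *site* $j$ is a pair consisting of a grid profile and a cube of $\mathcal B$. Let $o_j$ be its center, and define
$$\psi_j(u,x)=\big(1-2\|(u,x)-o_j\|_\infty/\varepsilon\big)_+.$$
These functions are positive on disjoint sets. Also $\psi_j\ge1/2$ for a video with the site's profile and with $x$ in the core of its cube. For independent uniform signs $\sigma_j$, put
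$$g_\sigma=g_0+h\sum_j\sigma_j\psi_j,\qquad h=c_0\min\Big\{\varepsilon,\sqrt{\frac{nm}K}\Big\},\qquad c_0=\min\Big\{\frac a8,\frac{\Lambda-\Lambda_0}{2d}\Big\}.$$
The perturbation is $2c_0$-Lipschitz in the sup-norm. Hence $g_\sigma$ satisfies Assumption 1, and its values lie in $[a/2,1]$.

*The schedule.* Use $\lfloor K/((s+1)W_d)\rfloor$ consecutive batches, each of duration $3W_d$. A batch contains $s+1$ videos of lifetime $W_d$. Their profiles are uniform on the grid, their release offsets are uniform on $[0,2W_d]$, and all these choices are independent.

*Few signs are known.* Fix a batch and condition on the schedule and requests of earlier batches. The likelihood of those requests factors over sites, so the signs remain independent. Let $\eta_j$ be their posterior means, and call site $j$ *resolved* if $|\eta_j|>1/2$.

Given the earlier schedule, the mutual information between $\sigma$ and the earlier requests is at most their average divergence from the request distribution under $g_0$. Pinsker's inequality and (F3) give
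$$\tfrac12\,\mathbb E\sum_j\eta_j^2\le Kh^2/a.$$
The expected number of resolved sites is thus at most $8Kh^2/a\le nm/8$. With probability at least $1/2$, it is at most $nm/4$. Fix such a past.

*Unknown signs cause errors.* Let $\mathbb P$ be the true conditional distribution. Let $\mathbb P'$ be the same, except that the current batch follows $g_0$. Under $\mathbb P'$, the signs are independent of all further information available to the policy during the batch.

Fix a time $t\in[W_d,2W_d]$ within the batch. Each video's age has density $1/(2W_d)$ on $[0,W_d]$. Given any set of at most $nm/2$ forbidden sites, at least half of the profiles have at most $n$ forbidden cubes. By Definition 1, a video is available and in the core of a permitted site with $\mathbb P'$-probability at least $q/4$.

Apply this to the videos in turn, forbidding the resolved sites and those already occupied. This is possible because $s\le n/4$. With probability at least $(q/4)^{s+1}$, all videos occupy cores of distinct unresolved sites.

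The policy must omit one of them. With conditional probability at least $1/16$, that video has sign $+1$ and a specified other video has sign $-1$. Call the resulting event $E$. Since $g_0$ is constant on the sites, regret accrues at rate at least $h$ on $E$ under the true law.

Because $h^2W_d\le c_0^2$, (F3) applies with $A=s+1$. Hence
$$\mathbb P(E)\ge e^{-s-1}\mathbb P'(E)^2\ge cq^{2s+2}.$$
Integrating over $t$ and summing over batches gives average regret at least $cq^{2s+2}Kh$. ∎

## Appendix E: Proof of Proposition 4

Put $W_0=n_0=0$. At an age $t\in[W_d/2,W_d]$, the differences $n_i-n_{i-1}$ are independent Poisson variables. Their means are $(W_i-W_{i-1})/2\ge W_i/4$ for $i<d$, and $(t-W_{d-1})/2$ for $i=d$. With $y_i=n_i/W_i$, define
$$\nu(A)=\int_{W_d/2}^{W_d}\mathbb P\big(y(t)\in A\cap[0,1]^d\big)\,dt.$$
This is at most the expected time that $x$ spends in $A$ before age $W_d$. By Markov's inequality, each difference is at most $W_i-W_{i-1}$ with probability at least $1/2$. So $\nu$ has mass at least $2^{-d-1}W_d$.

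A Poisson variable of mean $\rho$ has all atoms at most $\rho^{-1/2}$. For $i<d$, given the preceding counts, $y_i$ therefore falls in a prescribed interval of length $\varepsilon$ with probability at most
$$\min\{1,\,2(1+\varepsilon W_i)/\sqrt{W_i}\}\le4/v_i(\varepsilon).$$
For $i=d$, use $\int_0^\infty\mathbb P(\mathrm{Poisson}(t/2)=k)\,dt=2$. The time integral of the corresponding probability is at most
$$2(1+\varepsilon W_d)\le4W_d/\min\{W_d,1/\varepsilon\}.$$
Every cube of side $\varepsilon$ thus has $\nu$-mass at most $4^dW_d/(\varepsilon^{d_0}V(\varepsilon))$.

By averaging over translations, some $\varepsilon$-grid has cores of total mass at least $2^{-2d-1}W_d$. Let $\mathcal B$ consist of its open cells that meet $[0,1]^d$. Removing at most $2^{-4d-2}\varepsilon^{d_0}V(\varepsilon)$ of them leaves core mass at least $2^{-2d-2}W_d$. ∎

## Appendix F: Proof of Proposition 5

In this appendix, constants depend only on $d$ and $\alpha$, and $W$ is large.

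*Step 1: The staircase.* Put
$$b=\frac1{2d},\qquad\gamma=\frac{b(1-1/\alpha)}8,\qquad\Delta=\sqrt{\frac{40\log\log W}W},$$
and define
$$G(y)=b+\sum_{j=1}^{d-1}\min\{b,\ \alpha(y-jb-\Delta)_+\}.$$
The ramps are disjoint, so $G$ is nondecreasing and $\alpha$-Lipschitz. It equals $1/2$ on $[1/2-4\gamma,1]$.

Let $z_0=4\alpha\Delta/(\alpha-1)$ and $z_k=\min\{b,\frac{1+\alpha}2z_{k-1}\}$. Let $J=\Theta(\log W)$ be the first index with $z_J=b$. For $z\ge z_0$ we have $\alpha(z-2\Delta)\ge\frac{1+\alpha}2z$. Consequently
$$G(jb\pm\Delta)=jb\quad(1\le j\le d),\qquad G(jb+z_{k-1}-\Delta)\ge jb+z_k\quad(1\le j<d).\tag{5}$$

Put $L=(J+2)W$, and take the windows
$$W_1=W,\qquad W_i=((i-1)(d+2)+1)L\quad(2\le i\le d).$$
Let $I$ be the set of integers $k$ with $k/W\in[1/2-3\gamma,1/2-\gamma]$, so that $\gamma W\le|I|\le W$. Let $\mathcal B$ consist of the open cubes of side $1/W_d$ centered at the points $(k_i/W_i)_i\in[0,1]^d$, with integers $k_i$ and $k_1\in I$. These cubes are disjoint, and $G(x_1)=1/2$ on them.

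*Step 2: Prescribing the resting times.* Draw $T_1,\dots,T_{d-1}$ independently and uniformly from $[dL,(d+1)L]$. Starting at the release, lay out the intervals
$$\text{rest }1,\ \text{climb }1,\ \dots,\ \text{rest }d-1,\ \text{climb }d-1.$$
Rest $j$ has length $T_j$. Each climb has length $L$ and consists of blocks $-1,0,\dots,J$, each of length $W$. The whole timeline ends before age $W_d$.

Define a measure $\mathbb Q$ by changing the density of $\Pi$ in block $0$ of each climb $j$. The new density is $1+z_0/(jb)$ on marks in $[0,jb]$, and $1-z_0/b$ on marks in $(jb,(j+1)b]$. Apply (F3) for each $T$ and average. For every event $E$ determined by $\Pi$, this gives
$$\mathbb Q(E)^2\le\chi\,\mathbb P(E),\qquad\chi=e^{2dWz_0^2/b}\le(\log W)^C.\tag{6}$$

*Step 3: Under $\mathbb Q$, the video follows the timeline.* Define two mark thresholds $r^-\le r^+$ as follows. The last column is the $\mathbb Q$-rate $\tilde r$ of points below $r^-$.

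| Interval | $r^-$ | $r^+$ | $\tilde r$ |
|---|---|---|---|
| Rest $j$, and block $-1$ of climb $j$ | $jb$ | $jb$ | $jb$ |
| Block $0$ of climb $j$ | $jb$ | $(j+1)b$ | $jb+z_0$ |
| Block $k\ge1$ of climb $j$ | $jb+z_k$ | $(j+1)b$ | $jb+z_k$ |

The $\mathbb Q$-rate of points below $r^+$ is $r^+$. Both $\tilde r$ and $r^+$ are nondecreasing in time.

Let $\mathcal G$ be the event that, in every subinterval of the timeline of length at most $W$, the numbers of points below $r^-$ and below $r^+$ are within $\Delta W$ of their means given $T$. Apply (F1) with deviation $\Delta W/2$ on each interval $[kW,(k+2)W]$, truncated to the timeline. Each application fails with probability at most $2e^{-\Delta^2W/20}=2(\log W)^{-2}$. There are $O(\log W)$ of them, so $\mathbb Q(\mathcal G)\to1$.

On $\mathcal G$ we have $r^-\le\lambda\le r^+$ throughout, by induction over the points of $\Pi$. Indeed, suppose that before time $t$ every point below $r^-$ was accepted and no point above $r^+$ was. For $t\ge W$, this gives
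$$\tilde r(t-W)-\Delta\le x_1(t)\le r^+(t)+\Delta.\tag{7}$$
Then (5) yields $r^-(t)\le G(x_1(t))\le r^+(t)$. For $t<W$, the upper bound is unchanged and the lower bound is simply $G\ge b$.

By (7), $x_1<1/2-3\gamma$ until block $0$ of the last climb, and $x_1>1/2-\gamma$ at the end of that climb. Counts rise by unit steps. So on $\mathcal G$, for each $k\in I$, the first request made while $n_1=k$ occurs in blocks $0,\dots,J$ of the last climb. Let $X_k$ denote the value of $x$ at that first request. On $\mathcal G$ no coordinate is clipped, because every $W_i$ is a multiple of $W$ and every interval of length $W$ contains at most $W$ requests.

*Step 4: No value of $X_k$ is likely.* Define an auxiliary request process. It accepts exactly the marks below $jb$ in rest $j$ and in block $-1$ of climb $j$, and it follows $G$ elsewhere. It agrees with the true process on $\mathcal G$.

Let $\Xi$ consist of the restrictions of $\Pi$ to the climbs, each shifted to start at zero. Under $\mathbb Q$, $\Xi$ is independent of $T$. Since $G$ uses only the window of length $W$, $\Xi$ determines all auxiliary requests in the climbs.

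Fix $k\in I$. Let $\theta\in[0,L]$ be the offset, within the last climb, of the first auxiliary request after block $-1$ made while $n_1=k$. Both its existence and its value are determined by $\Xi$. When it exists, let $Y=(Y_2,\dots,Y_d)$ be the auxiliary counts in the longer windows at that moment.

Regard rest $0$ and climb $0$ as empty time before the release. Window $i\ge2$ covers:

- the first $\theta$ time units of the last climb;
- rests $d-i+1,\dots,d-1$ and climbs $d-i,\dots,d-2$ in full;
- the last $U_i$ time units of rest $d-i$, where
$$U_i=L-\theta+\sum_{j=d-i+1}^{d-1}\big((d+1)L-T_j\big)\in[0,iL].$$

For $i<d$ we have $T_{d-i}-U_i\ge L$. Hence, given $(\Xi,T)$, the variables $Y_2,Y_3-Y_2,\dots,Y_d-Y_{d-1}$ are independent. Each is a constant plus a Poisson variable with mean in $[bL,CL]$. It follows that
$$\mathbb Q(Y=y\mid\Xi,T)\le CL^{-(d-1)/2}.\tag{8}$$
Adding the contributions of the rests also gives, for some functions $f_i$,
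$$\mathbb E_{\mathbb Q}[Y_i\mid\Xi,T]=f_i(\Xi)+b\sum_{j=d-i+1}^{d-1}(j-d+i)\,T_j.\tag{9}$$
As a function of $T$, (9) is a triangular affine map whose determinant has absolute value $b^{d-1}$.

Let $\mathcal C_k$ be the event that $\theta$ exists and $Y$ is within sup-distance $C_1\sqrt L$ of its conditional mean (9). By Chebyshev's inequality, a large constant $C_1$ gives $\mathbb Q(\mathcal G\cap\mathcal C_k)\ge1/2$.

Given $\Xi$ and $y$, the event $\mathcal C_k\cap\{Y=y\}$ confines $T$ to a set of volume at most $CL^{(d-1)/2}$. Since $T$ has density $L^{-(d-1)}$, combining this with (8) yields
$$\mathbb Q(\mathcal C_k,\ Y=y)\le CL^{-(d-1)}.\tag{10}$$

*Step 5: Returning to the true measure.* Let $\mathcal H\subset\mathcal B$ have at most $W^d$ members. Let $E_k$ be the event that $X_k$ is defined before age $W_d$ and is the center of a cube in $\mathcal B\setminus\mathcal H$. This event is determined by $\Pi$. Each cube of $\mathcal H$ corresponds to one pair $(k,y)$, so (10) gives
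$$\sum_{k\in I}\mathbb Q(E_k)\ge\frac{\gamma W}2-\frac{CW^d}{L^{d-1}}\ge\frac{\gamma W}4,$$
because $L/W\to\infty$. By (6) and the Cauchy–Schwarz inequality, $\sum_k\mathbb P(E_k)\ge cW/\chi$.

Different values of $k$ correspond to different requests. The expected number of requests made in the cores of $\mathcal B\setminus\mathcal H$ before age $W_d$ is therefore at least $cW/\chi$. Since the intensity is at most one, the expected time spent there is also at least $cW/\chi\ge W_d(\log W)^{-C}$. ∎
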